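# The Exact Limit of Nonparametric Causal Discovery from Subsampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are often measured more slowly than their variables interact. Conditional independence then reveals only an equivalence class of causal graphs. It has been argued that the future of each hidden variable, used as a proxy, removes this ambiguity under faithfulness, smoothness and completeness. We determine exactly what these assumptions identify. For every equivalence class, we construct one observed distribution that all graphs in the class generate. The models are time-invariant, faithful and complete. They have positive real-analytic densities, and every edge has a large effect. The graphs may contain feedback and may be subsampled by different factors. Hence the proxy identifiability theorem of Liu, Sun, Hu and Wang is false for every subsampling factor $k\ge2$, even for acyclic graphs. For an arbitrary schedule of visits, the graph is identifiable exactly up to its undersampled graph at the greatest common divisor of the gaps. When this divisor is one, all mechanisms are identifiable.

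## 1 Introduction

Scientists who study a changing system want to know which variables act directly on which. Their measurements usually skip many steps of the process. The skipped values act as hidden mediators and hidden confounders.

**Example 1.1.** Suppose that a disease spreads between brain regions in monthly steps, and that patients are scanned twice a year. Region $A$ affects region $M$, which affects region $B$. Can the scans tell us whether $A$ also affects $B$ directly?

Danks and Plis [2] showed that different causal graphs can have the same *undersampled graph*, which records the conditional independences among the measurements. Algorithms are available to enumerate such graphs [3, 4], and combining several sampling rates can shorten the list [10]. These results do not settle what the full distribution identifies. The same mechanisms act at every step, which imposes constraints beyond independence. In linear non-Gaussian models, the distribution can indeed determine the graph [5, 6].

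Liu, Sun, Hu and Wang [1] proposed a nonparametric answer. They use the future of a hidden mediator as its proxy, following [7, 8]. Their Theorem 3.5 states that faithfulness, smoothness, completeness and self causation identify the whole graph. The proof treats the solvability of a proxy equation as equivalent to the absence of an edge. In static models, this equation can also be solvable when the edge is present [8, Remark 4.17; 9]. That is a failure of one test. It leaves open whether another argument could use the temporal structure to recover the graph, or at least to separate some equivalent graphs.

In this paper, we show that these assumptions guarantee no such separation. We split each real variable into infinitely many Fourier components. Each candidate graph transports the components along its own edges, and all candidates deliver them to the same place at the next visit. We then match the accumulated noise exactly, while preserving faithfulness and completeness.

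In Example 1.1, no method can therefore guarantee the answer, however many patients and scans are available. Changing the schedule does help. If the transition operator is injective, scans at months $0$, $6$ and $13$ determine every mechanism.

Our contributions are as follows:

1. We prove that all graphs with a given undersampled graph can generate the same observed law, under assumptions stronger than those of [1].
2. We disprove the identifiability theorem of [1] for every $k\ge2$.
3. We characterize the identifiable structure for every visit schedule, and give a procedure that attains it.

Section 2 describes the setting. Section 3 states the results, Section 4 gives the procedure, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Preliminary

**Time series model.** A *summary graph* $G$ is a directed graph on $\{1,\dots,d\}$. Cycles and self loops are allowed. We assume throughout that every vertex has a parent. This is weaker than the self causation assumption of [1], which puts a loop at every vertex.

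A model on $G$ is a process $\mathbf X(t)\in[0,1]^d$, $t=1,2,\dots$. The variables $X_j(1)$ are independent, with densities $p_j^0$. Given the past, the variables $X_j(t+1)$ are independent, with densities $p_j(\,\cdot\mid \mathbf X_{\mathrm{PA}_j}(t))$ that do not depend on $t$. Conditional quantile functions put this in the form used in [1]:
$$X_j(t+1)=f_j(\mathbf X_{\mathrm{PA}_j}(t),N_j(t+1)),$$
with independent uniform noises. The transition operator is
$$P\psi(x)=\int\psi(y)\prod_j p_j(y_j\mid x)\,dy .$$

**Subsampling.** We observe the joint law of the process at visits $1=t_0<t_1<\cdots$. There are at least two visits, and possibly infinitely many. Subsampling by $k$ means that every gap $t_{\ell+1}-t_\ell$ equals $k$.

**Graph terminologies.** The *full time DAG* has nodes $(i,t)$ for $t\ge1$. It has an edge $(i,t)\to(j,t+1)$ whenever $i\to j$ in $G$. As in [1], the nodes at time $1$ have no parents.

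**Definition 2.1 (Undersampled graph [2, 4]).** The graph $G^k$ has

1. an edge $i\to j$ if $G$ has a directed walk of length $k$ from $i$ to $j$;
2. an edge $i\leftrightarrow j$, for $i\ne j$, if some vertex has directed walks of a common length $s<k$ to $i$ and to $j$.

This is the maximal ancestral graph of [1] with time indices suppressed. Note that $G^1=G$.

**Assumptions.** We call a model *regular* if it satisfies the next three assumptions.

**Assumption 2.2 (Markov property and faithfulness).** For finite disjoint sets of nodes, conditional independence is equivalent to $d$-separation in the full time DAG.

**Assumption 2.3 (Smoothness).** All $p_j^0$ and $p_j$ are strictly positive and Lipschitz.

**Assumption 2.4 (Completeness).** The following hold for integrable functions $\psi$.

(a) Let $t,s\ge1$, and let $J$ be the set of vertices reached from $i$ by walks of length $s$. If $E[\psi(\mathbf X_J(t+s))\mid X_i(t)]=0$ almost surely, then $\psi=0$ almost everywhere.

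(b) If $P\psi=0$, then $\psi=0$ almost everywhere.

**Remark 2.5.** Assumption 2.3 makes the conditional law of any node given another Lipschitz in total variation. Assumption 2.4(a) makes the law of every effect given a direct or indirect cause complete. Thus a regular model on a graph with all self loops satisfies every hypothesis of [1, Theorem 3.5].

## 3 Structural identifiability

The analysis has three steps. Proposition 3.1 lists what the observed law always determines. Theorem 3.2, the main result, constructs models that cannot be told apart. Theorem 3.3 combines the two.

**Proposition 3.1 (What the visits determine).** *Let $g$ be the greatest common divisor of the gaps. Among regular models, the observed law determines $P^g$ and $G^g$.*

The proof runs Euclid's algorithm on powers of $P$, a standard cancellation argument. It then applies the independence tests of [4].

**Theorem 3.2 (One law for the whole class).** *Let $G_1,\dots,G_\rho$ be summary graphs, and let $k_1,\dots,k_\rho\ge2$ satisfy*
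$$G_1^{k_1}=\dots=G_\rho^{k_\rho}.$$
*Then there are regular models on $G_1,\dots,G_\rho$, with a common initial law, whose transition operators satisfy*
$$P_1^{k_1}=\dots=P_\rho^{k_\rho}.$$
*They can be chosen with two further properties.*

1. *All densities $p_j^0$ and $p_j$ are real analytic and take values in $[1/20,2]$.*
2. *For every edge $i\to j$ and every state $x$, some change of $x_i$ alone moves $p_j(\cdot\mid x)$ by more than $1/2$ in total variation.*

Property 2 shows that the ambiguity does not come from negligible edges. Because the operators agree, the models also remain indistinguishable if the experimenter may reset variables at the visits.

The construction works as follows. Each variable carries infinitely many *digits*, which are Fourier modes whose frequencies are powers of three. In each model, a digit is a noisy sum of digits held by the parents of its variable. Every parent contributes to every digit, which leads to completeness. Each digit is read at most once, which makes the powers of the operator explicit. Equality of the directed edges lets us match the routes of the digits. Equality of the bidirected edges lets us match the noise collected along those routes.

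Call a collection of graphs *indistinguishable* if they carry regular models with the same observed law.

**Theorem 3.3 (Exact identifiability).**

1. *Fix any visit schedule, and let $g$ be the greatest common divisor of its gaps. Graphs $G_1,\dots,G_\rho$ are indistinguishable if and only if $G_1^g=\dots=G_\rho^g$. If $g=1$, the graph and all densities $p_j$ are identifiable.*
2. *Suppose the visits are equally spaced and the factor is unknown. Graphs $G_1,\dots,G_\rho$, subsampled by factors $k_1,\dots,k_\rho\ge2$, are indistinguishable if and only if all $G_r^{k_r}$ coincide.*

In the next result, every vertex has a self loop, and acyclicity refers to the other edges.

**Corollary 3.4 (Direct versus mediated effects).**

1. *For each $k\ge2$, two different acyclic graphs are indistinguishable under subsampling by $k$. Hence [1, Theorem 3.5] is false.*
2. *If $k\ge d$, all $2^{(d-1)(d-2)/2}$ acyclic graphs containing the path $1\to2\to\dots\to d$ are indistinguishable. At any sample size, every estimator recovers the graph with probability at most $2^{-(d-1)(d-2)/2}$ in some regular model.*

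For $k\ge3$, the graphs in part 1 are $A\to M\to B$ with and without $A\to B$. For $k=2$, we add a vertex $U$ and the edges $U\to A$, $U\to B$ to both graphs.

Some proxy methods also assume completeness of the cause given the effect [9]. Theorem 3.2 makes no claim about that direction. A simple aliasing example shows that adding it does not identify all graphs either.

**Proposition 3.5 (Completeness in both directions).** *Fix a horizon $T$. The directed $3$-cycle and its reverse, both with self loops, carry positive finite-state models with the same initial law and the same three-step transition matrix. Both transition matrices are invertible. Up to time $T$, both models are faithful, and any two nodes joined by a directed path have an invertible joint probability matrix.*

## 4 Discovery algorithm

Proposition 3.1 gives the following procedure at the population level.

> **Algorithm 1: Recover the identifiable structure**
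>
> 1. For each gap $a$, compute the observed transition operator $Q_a$.
> 2. While two different gaps $a<b$ remain, solve $Q_aH=Q_b$ and replace $(b,Q_b)$ by $(b-a,H)$. This ends with $(g,P^g)$.
> 3. Using $P^g$ and the initial law, set $i\to j$ if $X_i(1)$ and $X_j(1+g)$ are dependent given $\mathbf X_{-i}(1)$. Set $i\leftrightarrow j$ if $X_i(1+g)$ and $X_j(1+g)$ are dependent given $\mathbf X(1)$.
> 4. Return every summary graph with this undersampled graph at factor $g$, for example by the method of [4].

For an infinite schedule, we use finitely many gaps with the same greatest common divisor. The output always contains the true graph. By Theorem 3.3, each possible output is attained by an observed law for which no returned graph can be discarded.

## 5 Conclusion

Faithfulness, smoothness and completeness identify the summary graph exactly up to its undersampled graph at the greatest common divisor of the gaps. With equally spaced visits, these assumptions give proxies no stronger guarantee than conditional independence already has. With coprime gaps, they identify every mechanism.

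**Limitation and future work.** Our theorems concern guarantees over all regular models. They do not say that every observed law is ambiguous, and they are consistent with identification in smaller classes [5, 6].

We use the independent initial state of [1]. The operator identity in Theorem 3.2 does not depend on this choice, but faithfulness and Assumption 2.4(a) do. We leave open the corresponding characterization for stationary processes. We also leave open whether completeness in both directions identifies acyclic graphs. Finally, step 2 of Algorithm 1 is an ill-posed inverse problem, and we give no finite-sample rate.

## Appendix A. Proof of Proposition 3.1: What the visits determine

All densities are continuous and positive. Hence the observed law determines the initial law and the operator $P^a$ for each gap $a$.

Suppose $P^a$ and $P^b$ are known, with $a<b$. By Assumption 2.4(b), $P^a$ is injective. For continuous $\psi$, the function $P^{b-a}\psi$ is therefore the unique continuous solution $\chi$ of $P^a\chi=P^b\psi$. Euclid's algorithm now yields $P^g$, and with it the law of $(\mathbf X(1),\mathbf X(1+g))$.

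The tests in step 3 of Algorithm 1 condition only on nodes without parents, so an open path has no collider. In the first test, an open path is a directed path from $(i,1)$ to $(j,1+g)$. In the second, it consists of two directed paths leaving a node at a time in $\{2,\dots,g\}$. Such paths exist exactly when $G^g$ has the corresponding edge. Faithfulness completes the proof. ∎

## Appendix B. Proof of Theorem 3.2: One law for the whole class

We borrow three standard devices. These are the lacunary frequencies of Riesz products, dependence witnesses built along an open path [12], and Meek's use of nonvanishing polynomials to obtain faithfulness [11].

### B.1 Matching the routes

Put $K=2\prod_r k_r$ and $h_r=K/k_r$. Each $h_r$ is even. We define finite sets $B_n$, whose elements are the *digits of level $n$*. Each digit $b$ has a vertex $v(b)$. For each $r$, it also has a successor $c_r(b)$, which is a digit or the symbol $*$. We set $c_r(*)=*$.

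Let $B_n=\emptyset$ for $n<0$. For $n\ge0$, let $B_n$ consist of all tuples
$$b=(n,i,b_1,\dots,b_\rho),\qquad i\in\{1,\dots,d\},\quad b_r\in B_{n-h_r}\cup\{*\},$$
such that

- $i\to v(b_r)$ is an edge of $G_r$ whenever $b_r\neq *$;
- $c_r^{k_r-1}(b_r)$ is the same for all $r$.

Set $v(b)=i$ and $c_r(b)=b_r$, and let $B=\bigcup_nB_n$. By construction,
$$c_1^{k_1}=\dots=c_\rho^{k_\rho}.\tag{1}$$
Every vertex has a *terminal* digit $(n,i,*,\dots,*)$ at every level. There are no other digits of level $0$.

**Lemma B.1 (Lifting).** *If $a$ is a digit and $i\to v(a)$ in $G_r$, then some digit $b$ has $v(b)=i$ and $c_r(b)=a$. Consequently, every walk in $G_r$ that ends at $v(a)$ lifts to a sequence of digits that follows $c_r$ and ends at $a$.*

*Proof.* We use induction on the level $n$ of the required digit $b$, for all $r$ together. Let $a_0=c_r^{k_r-1}(a)$. If $a_0=*$, take $b_r=a$ and $b_s=*$ for $s\ne r$.

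Otherwise, $a_0$ has level $n-K$, and $G_r$ has a walk of length $k_r$ from $i$ to $v(a_0)$. The undersampled graphs agree, so each $G_s$ has such a walk of length $k_s$. For $s\ne r$, lift its last $k_s-1$ edges, starting from $a_0$. This uses only levels below $n$. It gives $b_s\in B_{n-h_s}$ with $c_s^{k_s-1}(b_s)=a_0$ and $i\to v(b_s)$ in $G_s$. With $b_r=a$, the tuple $(n,i,b_1,\dots,b_\rho)$ is the required digit. ∎

A *cell* is a set of one or two digits of the same level. It is *local* if its digits have the same vertex. It is *admissible* if it is local, or if its two vertices are joined by a bidirected edge in the common undersampled graph.

**Lemma B.2.** *If $\lambda$ is admissible, then for each $r$ there is a local cell $\mu_r(\lambda)$ whose image under $c_r^{k_r-1}$ is $\lambda$. If $\lambda$ is not admissible, it is not the image of a local cell under any $c_r^s$ with $s<k_r$.*

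*Proof.* Let $\lambda$ be admissible. Some vertex has walks in $G_r$, of a common length at most $k_r-1$, to the vertices of $\lambda$. Since every vertex has a parent, we can prepend a common walk to make this length exactly $k_r-1$. Lifting one walk for each digit of $\lambda$ gives $\mu_r(\lambda)$.

Conversely, the successors of the digits of a local cell trace walks of equal length from one vertex. Any cell reached in fewer than $k_r$ steps is therefore admissible. ∎

We fix these choices and call $\mu_r(\lambda)$ the *designated* cell of $\lambda$ in model $r$.

### B.2 The models

At each vertex, choose a bijection $\mathrm{pos}$ from its digits to $\{0,1,2,\dots\}$ that sends even levels to even numbers and odd levels to odd numbers. Let $\Xi$ be the set of finitely supported maps $\xi:B\to\{-1,0,1\}$, extended by $\xi(*)=0$. Write $\Xi_J$ for the maps supported on digits with vertex in $J$. Define
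$$z_b(x)=\exp\!\big(2\pi\sqrt{-1}\;3^{\mathrm{pos}(b)}x_{v(b)}\big),\qquad e_\xi=\prod_b z_b^{\xi(b)}.$$
Every integer has a unique balanced ternary expansion. Hence $(e_\xi)_{\xi\in\Xi}$ is the entire Fourier basis of $[0,1]^d$.

For $r=0,1,\dots,\rho$ and each local cell $\mu$, we will choose a parameter $\theta^r_\mu>0$. The index $0$ refers to the common initial law. Put
$$w_r(\xi)=\prod_{\mu\text{ local},\ \mu\subseteq\operatorname{supp}\xi}\theta^r_\mu ,$$
and, for $r\ge1$, define
$$p_j^0(y_j)=\sum_{\xi\in\Xi_j}w_0(\xi)\,\overline{e_\xi(y)},\qquad
p_j^r(y_j\mid x)=\sum_{\xi\in\Xi_j}w_r(\xi)\,e_{\xi\circ c_r}(x)\,\overline{e_\xi(y)}.\tag{2}$$
Section B.3 ensures absolute convergence and positivity. The sums are real because $w_r(-\xi)=w_r(\xi)$, and they integrate to one. The function $p_j^r$ depends on $x$ only through the parents of $j$ in $G_r$.

Both $w_r(\xi)$ and $e_{\xi\circ c_r}$ factor over the parts of $\xi$ at different vertices. Therefore
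$$P_re_\xi=w_r(\xi)\,e_{\xi\circ c_r}.\tag{3}$$
A local cell $\mu$ lies in the support of $\xi\circ c_r^s$ exactly when $c_r^s(\mu)$ is a cell in the support of $\xi$. Iterating (3) thus gives
$$P_r^{k_r}e_\xi=\Big(\prod_{\text{cells }\lambda\subseteq\operatorname{supp}\xi}\Theta_r(\lambda)\Big)e_{\xi\circ c_r^{k_r}},
\qquad
\Theta_r(\lambda)=\prod_{s=0}^{k_r-1}\ \prod_{\substack{\mu\text{ local}\\ c_r^s(\mu)=\lambda}}\theta_\mu^r .$$
These products are finite. By (1), the operators $P_r^{k_r}$ coincide provided that
$$\Theta_1(\lambda)=\dots=\Theta_\rho(\lambda)\quad\text{for every cell }\lambda.\tag{4}$$
If $\lambda$ is not admissible, all products in (4) are empty by Lemma B.2.

### B.3 Matching the noise

We choose the parameters in stages. A *free choice* is a positive number that is transcendental over the field generated by all earlier choices. That field is countable, so free choices exist in every open interval of positive numbers. Put $h_0=0$.

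At stage $0$, choose all parameters of level $0$ freely in $(0.44,0.45)$. At stage $n\ge1$, choose the parameters $\theta^r_\mu$ of level $n-h_r$, for every $r\ge0$ with $n-h_r\ge1$, as follows.

1. Choose the parameters of cells that are not designated freely. For $r=0$, no cell is designated.
2. For each admissible cell $\lambda$ of level $n-K$, choose $\tau_\lambda$ freely. For each $r\ge1$, define the parameter of $\mu_r(\lambda)$ by the equation $\Theta_r(\lambda)=\tau_\lambda$.

Step 2 is well defined. The factors of $\Theta_r(\lambda)$ have level at most $n-K+(k_r-1)h_r=n-h_r$. This level is positive because $k_r\ge2$. The only designated cell of this level among the factors is $\mu_r(\lambda)$, and it occurs once. Thus (4) holds for every cell.

The procedure has two further properties.

**Independence.** For each fixed $r\ge1$, the parameters $(\theta^0,\theta^r)$ are algebraically independent over $\mathbb Q$. Indeed, each is a new free choice multiplied by a nonzero element of the preceding field.

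**Smallness.** The parameters chosen at a stage $n\ge1$ can all be made arbitrarily small. We first take small values in step 1, and then take the $\tau_\lambda$ small.

Define the *stage-$n$ models* by setting all parameters not yet chosen to zero in (2). Their densities are trigonometric polynomials. We measure changes with the norm
$$\|F\|=\sum_\nu|\widehat F(\nu)|e^{|\nu|},$$
where $\nu$ runs over the integer frequencies. This norm dominates the supremum norm.

After stage $n$, we will fix a tolerance $\varepsilon_n>0$, beginning with $\varepsilon_0=1/20$. By smallness, we can make stage $m$ change each density by at most $2^{-m}\min_{n<m}\varepsilon_n$. The densities then converge to real-analytic limits, and each limit is within $\varepsilon_n$ of its stage-$n$ version.

At stage $0$, each mechanism has the form
$$1+2\theta\cos\Big(2\pi\Big(\nu_0y_j-\sum_{i\in \mathrm{PA}_j}\nu_ix_i\Big)\Big),\qquad 0.44<\theta<0.45.$$
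The initial densities have the same form without the sum. So all densities, at every stage and in the limit, lie in $[1/20,2]$. This proves property 1 and Assumption 2.3.

By Lemma B.1, each $\nu_i$ is a positive integer. Moving $x_i$ by $1/(2\nu_i)$, in a direction that stays in $[0,1]$, reverses the sign of the cosine. In the limit, the resulting total variation distance is at least $4\theta/\pi-1/20>1/2$. This proves property 2.

It remains to choose the tolerances so that the limits are faithful and complete. In Sections B.4 and B.5, we fix $r$ and write $c,h,w$ for $c_r,h_r,w_r$.

### B.4 Dependence at a finite stage

**Lemma B.3.** *Suppose the nodes $u,u'$ are $d$-connected given a finite set $Z$. For all large $n$, the variables $X_u$ and $X_{u'}$ are dependent given $\mathbf X_Z$ in the stage-$n$ model.*

*Proof.* Write $f$ for marginal densities, and set
$$D=f_{uu'Z}f_Z-f_{uZ}f_{u'Z}.$$
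Conditional independence means $D=0$. At each stage, the Fourier coefficients of $D$ are integer polynomials in the chosen parameters $(\theta^0,\theta^r)$. These parameters are algebraically independent. It therefore suffices to find one finitely supported real assignment for which $D\ne0$. The assignment need not satisfy (4) or make (2) positive.

*Step 1: a chain of forks.* Take an open path from $u$ to $u'$. From each collider, follow a directed path to its first node in $Z$. This gives nodes $o_0=u,o_1,\dots,o_m=u'$ with $o_1,\dots,o_{m-1}\in Z$. It also gives nodes $\sigma_1,\dots,\sigma_m\notin Z$ such that $\sigma_\ell$ has directed paths to $o_{\ell-1}$ and $o_\ell$. These paths may have length zero, and each meets $Z$ at most in its last node.

Among all such configurations, choose one with $m$ minimal. The $o_\ell$ are then distinct, and so are the $\sigma_\ell$, since any repetition would allow a shortcut.

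Let $T$ bound the times of $u$, $u'$ and all nodes in $Z$. Associate level $(T-t)h$ with time $t$. Let $a_\ell$ be the terminal digit at the vertex and level associated with $o_\ell$. Lift the two paths from $\sigma_\ell$ so that they end at $a_{\ell-1}$ and $a_\ell$, and call their first digits $b_\ell$ and $b'_\ell$. These two digits differ, because they lead to different terminal digits. The local cells $\{b_\ell,b'_\ell\}$ are disjoint, because the $\sigma_\ell$ are distinct.

*Step 2: the assignment.* Use the same values for $\theta^0$ and $\theta^r$. Give the value $1$ to local cells of even level at most $(T-1)h$, and $0$ to all others, with the exceptions
$$\theta_{\{b_\ell\}}=\theta_{\{b'_\ell\}}=\tfrac14,\qquad \theta_{\{b_\ell,b'_\ell\}}=10 .$$
The product of the factors (2) up to time $T$ is a Laurent polynomial $F$ in the variables $z_{b,t}=z_b(x(t))$, where $b$ has even level at most $Th$. Each variable occurs only in its own node's factor and in at most one factor at the next time. Its exponents therefore lie in $[-2,2]$.

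The frequencies of these variables at one node are distinct powers of $9$. Hence distinct monomials with exponents in $[-4,4]$ are distinct Fourier modes.

It follows that integrating out a node keeps exactly the monomials of $F$ whose exponents at that node are all zero. Averaging the variables of that node independently over the cube roots of unity has the same effect. Moreover, $D$ has exponents in $[-4,4]$, so it vanishes as a function only if it vanishes as a Laurent polynomial. It thus suffices to prove conditional dependence in the finite model obtained by evaluating $F$ at cube roots of unity.

*Step 3: the finite model.* Write $z_{b,t}=\exp(2\pi\sqrt{-1}\,Y_b(t)/3)$, with $Y_b(t)\in\mathbb Z/3$. For $a$ of even level at most $(T-1)h$, make the triangular change of variables
$$N_a(1)=Y_a(1),\qquad N_a(t)=Y_a(t)-\sum_{b:\,c(b)=a}Y_b(t-1).$$
The remaining variables $Y_b(t)$ are independent and uniform.

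Let $\phi(0)=2$ and $\phi(\pm1)=-1$. Relative to uniform measure, $F$ factors over the noises as follows. An ordinary digit contributes $1+\phi(N)$, so its noise is zero. An exceptional pair contributes
$$1+\tfrac14\phi(N)+\tfrac14\phi(N')+\tfrac58\phi(N)\phi(N').$$
This equals $9/2$ when both noises vanish, $0$ when exactly one does, and $9/8$ otherwise. So with probability $1/2$ both noises are zero, and otherwise they are independent uniform signs. In particular, $F$ defines a probability law.

The variables $Y_a(t)$ with $a$ of level $(T-t)h$ form a family independent of all the others, because the recursion preserves $\operatorname{level}(a)+th$. It suffices to prove conditional dependence within this family.

In this family, nonzero noise travels only along the lifted paths. Suppressing time indices, we have
$$Y_{a_0}=N_{b_1},\qquad Y_{a_\ell}=N_{b'_\ell}+N_{b_{\ell+1}}\quad(0<\ell<m),\qquad Y_{a_m}=N_{b'_m}.$$
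All other digits at nodes of $Z$ are zero. Condition on the event that every digit at $Z$ is zero. Then either all exceptional noises vanish or none does, and both cases have positive probability. The events $\{Y_{a_0}\ne0\}$ and $\{Y_{a_m}\ne0\}$ therefore coincide, and their conditional probability lies strictly between $0$ and $1$. This proves dependence. ∎

### B.5 Completeness at a finite stage

Fix $i,t,s,J$ as in Assumption 2.4(a). Let $f_n(x_i,y)$ be the density of $(X_i(t),\mathbf X_J(t+s))$ in the stage-$n$ model.

**Lemma B.4.** *There are finite sets $\mathcal A_n$, increasing to $\Xi_J$, with the following property. For each $\xi\in\mathcal A_n$, some trigonometric polynomial $H_{n,\xi}$ satisfies*
$$\int H_{n,\xi}(x_i)f_n(x_i,y)\,dx_i=\overline{e_\xi(y)}.\tag{5}$$

*Proof.* By (3), the Fourier moments of $\mathbf X(t)$ are
$$M(\zeta)=E\,e_\zeta(\mathbf X(t))=w_0(\zeta\circ c^{t-1})\prod_{l=0}^{t-2}w(\zeta\circ c^l).$$
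Put $W(\xi)=\prod_{l=0}^{s-1}w(\xi\circ c^l)$. Write $\xi\circ c^s=\xi'+\xi''$, where $\xi'$ is supported at vertex $i$ and $\xi''$ elsewhere. Then
$$f_n(x_i,y)=\sum_{\xi\in\Xi_J}F_\xi(x_i)\overline{e_\xi(y)},\qquad
F_\xi=W(\xi)\,e_{\xi'}\sum_{\zeta\in\Xi_i}M(\zeta+\xi'')\,\overline{e_\zeta}.$$
Let $\mathcal A_n$ be the set of $\xi$ with $W(\xi)M(\xi'')\ne0$ at stage $n$. These sets are finite and increase to $\Xi_J$. As a monomial in the parameters, $M(\xi'')$ divides $M(\zeta+\xi'')$. Hence $F_\xi=0$ outside $\mathcal A_n$.

We claim that the functions $F_\xi$, $\xi\in\mathcal A_n$, are linearly independent. Temporarily replace every chosen parameter by $1$. Parameters are chosen a whole level at a time, so a pair parameter has been chosen exactly when its two singleton parameters have. Consequently $M$ becomes multiplicative over disjoint supports, and
$$F_\xi=e_{\xi'}\sum_{\zeta\in\Xi_i}M(\zeta)\overline{e_\zeta}\qquad(\xi\in\mathcal A_n).$$
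The sum does not depend on $\xi$ and has constant term $1$. By Lemma B.1, every digit with vertex in $J$ has a preimage under $c^s$ at vertex $i$. Thus $\xi\mapsto\xi'$ is injective, and the displayed functions are linearly independent.

Some maximal minor of their Fourier coefficient matrix is therefore a nonzero integer polynomial in the parameters. By algebraic independence, it is nonzero at the actual parameters too. This proves the claim, and a dual basis of the $F_\xi$ gives (5). ∎

### B.6 Passing to the limit

The joint density of finitely many nodes depends continuously on the densities (2), in the supremum norm. After stage $n\ge1$, we can therefore choose $\varepsilon_n$ so small that the following hold for every $r$ and every model within $\varepsilon_n$ of the stage-$n$ model.

- Every conditional dependence among nodes of time at most $n$ that holds at stage $n$ still holds.
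- For all $i$, all $t,s\le n$ and all $\xi\in\mathcal A_n$, equation (5) holds with the new density, up to a uniform error of $1/n$.

There are only finitely many requirements at each stage.

The limit models are Markov by construction. Lemma B.3 and the first requirement show that every $d$-connected pair of nodes is conditionally dependent. Two $d$-connected sets contain such a pair, so Assumption 2.2 holds.

For Assumption 2.4(a), let $f$ be the limit density, and suppose $\int f(x_i,y)\psi(y)\,dy=0$ for almost every $x_i$. Fix $\xi\in\Xi_J$, multiply by $H_{n,\xi}(x_i)$ and integrate. For all large $n$, the second requirement gives
$$\Big|\int\psi(y)\overline{e_\xi(y)}\,dy\Big|\le\frac{\|\psi\|_1}{n}.$$
All Fourier coefficients of $\psi$ vanish, so $\psi=0$.

Finally, (2) gives the absolutely convergent expansion
$$P_r\psi=\sum_{\xi\in\Xi}\widehat\psi(\xi)\,w_r(\xi)\,e_{\xi\circ c_r},\qquad \widehat\psi(\xi)=\int\psi\,\overline{e_\xi}.$$
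Every $w_r(\xi)$ is positive, and $\xi\mapsto\xi\circ c_r$ is injective by Lemma B.1. Hence $P_r\psi=0$ forces $\psi=0$. This is Assumption 2.4(b), and Theorem 3.2 is proved. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Theorem 3.3: Exact identifiability

Necessity in part 1 is Proposition 3.1. If $g=1$, that proposition also determines $P$, and hence every $p_j$. In part 2, the tests of Appendix A use only the first two visits and do not require the factor. They give necessity there as well.

For sufficiency, apply Theorem 3.2, taking all $k_r=g$ in part 1. Every gap is a multiple of $g$, so the initial law and $P^g$ determine the observed law. When $g=1$, the graphs coincide and we need only one regular model. Theorem 3.2 supplies it with $\rho=1$ and $k_1=2$. ∎

### C.2 Proof of Corollary 3.4: Direct versus mediated effects

With self loops, a walk can be padded to any greater length. If $k\ge d$, then $G^k$ has $i\to j$ exactly when $i$ is an ancestor of $j$. It has $i\leftrightarrow j$ exactly when the two vertices have a common ancestor. Here each vertex counts as its own ancestor.

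The graphs in part 2 are obtained by adding any subset of the $(d-1)(d-2)/2$ edges $i\to j$ with $j\ge i+2$. They all have the same ancestors, so Theorem 3.2 gives them a common observed law. Under that law, the probabilities that an estimator returns the different graphs sum to at most one. This proves part 2. Taking $d=3$ proves part 1 for $k\ge3$.

For $k=2$, take the edges $U\to A$, $U\to B$ and $A\to M\to B$. With or without $A\to B$, every vertex reaches the same descendants within two steps. In both cases, the pairs with a common parent are $UA$, $UB$, $AB$, $AM$ and $MB$. The undersampled graphs agree, so Theorem 3.2 and Remark 2.5 apply. ∎

### C.3 Proof of Proposition 3.5: Completeness in both directions

Index the vertices by $\mathbb Z/3$, and use the alphabet $\{1,\dots,T\}\times\mathbb Z/3\times\{0,1\}$. Give every vertex the same mechanism $q(\,\cdot\mid x_i,x_{i-1})$, and define
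$$X'_i(t)=X_{i+t-1}(t).$$
Then $\mathbf X'$ is a time-invariant model on the reversed cycle, and $\mathbf X'(t)=\mathbf X(t)$ whenever $t\equiv1\pmod3$. The relabelling is an isomorphism of the full time DAGs, so it suffices to obtain the stated properties for $\mathbf X$.

The properties amount to finitely many conditions, each saying that some polynomial in $q$ and the initial laws is nonzero. We give a witness for each.

For faithfulness, let the first two entries of the state record the time and the vertex. Then $q$ can imitate any binary Bayesian network on the full time DAG up to time $T$. A faithful binary network exists on every finite DAG [11].

For the transition matrix, let each variable copy its own previous value.

For the joint matrices, take uniform initial laws, and let each variable copy one of its two parents at random. Two nodes joined by a directed path are copies of the same initial variable with positive probability. Otherwise, they are independent and uniform. Their joint matrix is thus a positive multiple of the identity plus a nonnegative multiple of the all-ones matrix, which is invertible.

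None of the required polynomials vanishes identically on the product of probability simplices. They are therefore all nonzero at some interior point. ∎
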